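# Truthful Feedback in Every Equilibrium: Sanctioning with Rare Commitment Types and Rare Cancellations

Claude

*Autonomous unpublished manuscript*

## Abstract

A marketplace that sanctions sellers on the basis of unverifiable buyer reports can make honest reporting an equilibrium. The known schemes, however, also have equilibria in which the reports are uninformative and the seller cheats. We determine when these can be removed without ground truth or trusted reporters, in finite settings with a risk-neutral seller and buyer who do not collude. With prior probability $\mu$, the seller is a commitment type who always exerts full effort but otherwise maximizes his profit. The mechanism may communicate privately with the seller and may cancel the sale.

We show that a mechanism with only truthful Nash equilibria exists if and only if $0<\mu<1$ and an identification condition holds. The condition is automatic for binary signals that improve with effort. Under it, any contract with strict incentives can be implemented in *every* equilibrium, with its original payments and with probability arbitrarily close to one, by a single mechanism for all sufficiently small $\mu>0$. For such binary signals and payment caps above explicit thresholds, we also find the highest cooperation rate compatible with truthful feedback, and we approach it in every equilibrium when $\mu$ is small.

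# 1 INTRODUCTION

A customer of an online marketplace usually pays before she sees the good. What keeps the seller from shipping something inferior is that a complaint will cost him money or future business. Such *sanctioning* mechanisms are well understood when complaints are honest (Dellarocas 2005). But only the buyer sees what arrived, and she may have reasons of her own to misreport it.

Witkowski (2010) asked whether the peer prediction method of Miller, Resnick and Zeckhauser (2005) can supply the missing honesty. He showed that it can if the seller is, with some probability $0<\mu<1$, a commitment type who always cooperates. This gives *one* truthful equilibrium, and it leaves two difficulties.

The first is multiplicity. The payments reward agreement, so it is also an equilibrium for unbiased buyers to send the same report whatever they receive, and for a strategic seller to cheat. The second is cost. The correlation between two buyers' signals is $O(\mu)$, so outweighing a fixed benefit from lying takes payments of order at least $1/\mu$. Small $\mu$ is the relevant case, because reputations under noisy monitoring eventually disappear (Cripps, Mailath and Samuelson 2004).

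Rahman (2012) removes the dependence on $\mu$. His contracts secretly ask the worker to shirk on rare occasions and pay the monitor for noticing, so they need no commitment type. The uninformative equilibrium remains.

Work on the multiplicity problem has weakened the goal or added a trusted source. Jurca and Faltings (2009) obtain uniqueness among pure strategy profiles, or assume that some reporters are honest. Dasgupta and Ghosh (2013), Shnayder et al. (2016) and Kong and Schoenebeck (2019) make the truthful equilibrium the best-paid one. Gao, Wright and Leyton-Brown (2016) use spot checks against ground truth. Ichihashi, Li and Zou (2026) obtain a unique outcome from a chain of monitors that starts at the principal's own observation. Pei and Strulovici (2021) prove that full implementation with costly information is impossible when preferences do not depend on the state. They restore it when an agent who can learn the state has suitable preferences over it.

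In this paper, we show that a sanctioning mechanism needs no trusted source to be truthful in all of its Nash equilibria, pure or mixed. The commitment type is dispensable for the existence of a truthful equilibrium, but he is what makes it possible to eliminate the others. For risk-neutral players who do not collude, we prove the following.

* **Eliminating bad equilibria is almost free.** Under an identification condition, every strict contract of Rahman's kind is implemented in every equilibrium of a finite mechanism, up to an event of arbitrarily small probability. The same payments work for all small $\mu>0$ (Theorem 5).
* **Each ingredient is necessary.** Without identification, without uncertainty about the seller's type, or without the ability to cancel a sale, every mechanism has an equilibrium that is not truthful (Proposition 6).
* **The optimum is attained in every equilibrium.** For binary signals, three options suffice, and they can be calibrated from bounds on the signal probabilities (Section 5.1). Under payment caps and for small $\mu$, their worst equilibrium comes arbitrarily close to the cooperation rate of the best truthful equilibrium of any mechanism (Theorem 9).
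* **The guarantee lasts.** With two effort levels and binary signals, it extends to every period of an infinitely repeated market in which a sufficiently patient seller faces exclusion and only his admission status is published (Theorem 10).

The construction combines three devices. A small lottery lets the seller buy his way out of delivering, which reveals the effort he intends to exert. Bets let him profit from dishonest feedback at the buyer's expense. An opt-out lets him avoid being rated. We show that if the strategic seller stays, he gives the buyer a reason to be honest. If he leaves, his place among the reviewed transactions is taken by the commitment type, however rare that type is.

These devices have ancestors. The lottery adapts Becker, DeGroot and Marschak (1964). Its use with small probability follows Abreu and Matsushima (1992), and Chassang, Padró i Miquel and Snowberg (2012) use willingness to pay to learn about hidden effort. Destroying unwanted equilibria with extra options goes back to Ma (1988) and to Mookherjee and Reichelstein (1990). Paying the seller according to the buyer's report is the escrow approach of Witkowski, Seuken and Parkes (2011).

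# 2 THE MODEL

We follow Witkowski (2010), but allow any finite set of signals and treat the seller's incentives as part of the design. One buyer is enough for our mechanisms. The buyer is female and the seller is male.

## 2.1 PROCEDURE

The analysis starts after the buyer has paid. A seller who delivers privately chooses one of $M\ge2$ effort levels $q_1,\dots,q_M$, with costs

$$0=c_1<c_2<\dots<c_M .$$

The buyer then privately observes a signal from a finite set $S$ with $|S|\ge2$. After effort $q_m$, signal $s$ has probability $f_m(s)>0$. We write distributions as row vectors and payments as column vectors, so that $f_mW$ is the expectation of $W\in\mathbb R^S$.

The buyer has a private *bias*, drawn from a finite set independently of everything else. It determines her external gain from announcing $a\ne s$ after observing $s$. This gain is at most $\Delta>0$. The designer knows $\Delta$ but not the distribution of the bias. Unless we say otherwise, the designer also knows the $f_m$ and $c_m$.

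Both players are risk neutral and cannot communicate with each other. All our payments to the buyer are non-negative, so a flat fee per report covers any participation cost. We leave this fee out and assume that she answers when asked.

## 2.2 COMMITMENT TYPES

With probability $1-\mu$, the seller is *strategic* and maximizes expected money minus effort cost. With probability $\mu$, he is a *commitment type*, who exerts $q_M$ and bears $c_M$ whenever he delivers. The seller knows his type.

Our mechanisms offer the seller choices besides effort. The commitment type makes these choices to maximize his own payoff, and he will send any message that benefits him. One may think of a seller who has only the genuine article in stock.

## 2.3 THE FEEDBACK GAME

A *mechanism* is a finite, possibly randomized protocol of the following form, to which the designer commits.

1. The mechanism and the seller exchange private messages.
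2. The mechanism either cancels the sale or has the seller deliver. A cancelled sale is refunded and involves no effort and no signal.
3. The mechanism and the seller may exchange further private messages.
4. After a delivery, the mechanism may send the buyer a message and ask her to announce a signal.
5. Both players receive payments that depend on the mechanism's record.

The mechanism never observes the type, the effort or the signal. In the mechanisms that we construct, the buyer is told only that she is being asked. Her strategy, averaged over her bias, is then a *garbling*: a stochastic matrix $\sigma$ in which $\sigma(s,a)$ is the probability of announcing $a$ after $s$. Honesty is the identity matrix $I$.

# 3 MECHANISM FRAMEWORK

We first fix the solution concept and the contracts to be implemented. We then introduce the identification condition and the cancellation lottery.

## 3.1 SOLUTION CONCEPT

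By an equilibrium we mean a Bayesian Nash equilibrium in mixed strategies. Statements about all equilibria therefore cover all perfect Bayesian equilibria. These exist because the game is finite.

**Definition 1** (Truthfulness). An equilibrium is *truthful* if the buyer is asked with positive probability and, when asked, announces her signal with probability one. A mechanism is *fully truthful at $\mu$* if all its equilibria are truthful, for every distribution of the bias.

## 3.2 CONTRACTS

An *option* is a lottery over finitely many *branches*. Branch $j$ is drawn with probability $\lambda_j>0$ and is shown only to the seller, before he chooses his effort. He receives a fixed payment $w_j$. With probability $\rho_j$ the buyer is asked, and if she announces $a$, he also receives $W_j(a)$.

**Definition 2** (Strict contract). A *strict contract* $K$ is an option together with target efforts $m_j$ and buyer payments $\tau_j\in\mathbb R^S_{\ge0}$ that have two properties. First, $m_j$ is the unique maximizer of $\rho_jf_mW_j-c_m$. Second, for some $\gamma>0$,

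$$\sum_j\lambda_j\rho_jf_{m_j}(s)\bigl(\tau_j(s)-\tau_j(a)-\Delta\bigr)\ge\gamma\qquad\text{for all }s\ne a. \tag{1}$$

These are Rahman's (2012) mediated contracts with strict incentive constraints. They make obedience and honesty an equilibrium when $\mu=0$.

A *plan* $x$ consists of an option and an effort $e_j$ for each of its branches. Against a garbling $\sigma$, it is worth

$$U_x(\sigma)=\sum_j\lambda_j\bigl(w_j+\rho_jf_{e_j}\sigma W_j-c_{e_j}\bigr) \tag{2}$$

to the seller.

## 3.3 IDENTIFICATION

**Definition 3** (Identification). A garbling $\sigma$ is *undetectable* if $f_M\sigma=f_M$ and, for every $m$, there is a distribution $\omega$ over efforts with

$$f_m\sigma=\sum_k\omega_kf_k\qquad\text{and}\qquad\sum_k\omega_kc_k\le c_m .$$

The setting is *identified* if $I$ is the only undetectable garbling.

An undetectable garbling leaves the commitment type's ratings unchanged. It also offers the strategic seller no ratings that he could not obtain as cheaply from an honest buyer.

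**Lemma 1.** *If the ratios $r(s)=f_M(s)/f_1(s)$ are pairwise distinct, the setting is identified. In particular, this holds for binary signals with $f_M\ne f_1$.*

*Proof.* Let $\sigma$ be undetectable. Since $q_1$ is the only effort of cost zero, $f_1\sigma=f_1$. Draw $X$ from $f_1$ and $Y$ from $\sigma(X,\cdot)$. Then $Y$ also has distribution $f_1$, and

$$E[r(X)\mid Y=a]=\frac{(f_M\sigma)(a)}{f_1(a)}=r(a).$$

Hence $E[r(X)r(Y)]=E[r(Y)^2]=E[r(X)^2]$, and so $E[(r(X)-r(Y))^2]=0$. It follows that $X=Y$ almost surely. As $f_1$ has full support, $\sigma=I$. □

Identification is thus generic. Let

$$V(W)=\max_m\,(f_mW-c_m),$$

and call an effort *enforceable* if it is the unique maximizer for some $W$. These are the efforts that could be strictly induced if signals were public.

**Lemma 2.** *In an identified setting, every distribution whose support is the set of enforceable efforts is the target distribution of a strict contract.*

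*Proof.* Use one branch for each enforceable effort, with the given probability, with $\rho_j=1$, and with a vector $W_j$ that enforces the effort. Let $P_s$ be the posterior over branches after signal $s$ when the seller is obedient.

Suppose that $P_s=P_{s'}$ for some $s\ne s'$. Then there is a $t>0$ with $f_m(s)=tf_m(s')$ for all enforceable $m$. The affine functions $W\mapsto f_mW-c_m$ are distinct, so the maximizer is unique for a dense set of $W$. By continuity, $V$ is the maximum over the enforceable efforts alone. It is therefore constant on the line spanned by $\mathbf 1_s-t\mathbf 1_{s'}$, which forces $f_m(s)=tf_m(s')$ for *all* $m$. The garbling that redraws a signal in $\{s,s'\}$ in proportions $t:1$ then fixes every $f_m$. This contradicts identification.

The posteriors are thus distinct. Take the quadratic scoring rule $\tau_j(a)=N(1+2P_a(j)-\|P_a\|^2)$. Announcing $a$ after $s$ loses $N\|P_s-P_a\|^2$ in expectation, so (1) holds for large $N$. □

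## 3.4 DECLARATIONS

Fix $\kappa\in(0,1)$ and a finite, non-empty set $\Phi$ of positive fees, none of which equals a cost $c_m$. A menu of options is run *with declarations* as follows.

The seller picks an option and declares, for each of its branches, which fees he would pay to be released from delivering. A branch is drawn. With probability $1-\kappa$, it is carried out normally. With probability $\kappa$, there is instead a *check*, in which a fee is drawn uniformly from $\Phi$.

* If the seller accepted this fee for this branch, the sale is cancelled. The mechanism makes up the sale price to him and charges the fee.
* Otherwise he is shown the branch and delivers, without being told about the check.

In a check, the buyer is not asked and none of the branch's payments is made. Outside checks, declarations may influence only the buyer's payment and, in branches with $W_j=0$, whether she is asked.

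Define the adjusted costs

$$\tilde c_m=c_m+\frac{\kappa}{1-\kappa}\cdot\frac1{|\Phi|}\sum_{\varphi\in\Phi}\min(\varphi,c_m),$$

and let $\tilde U_x$ be (2) with $\tilde c$ in place of $c$. Note that $c_m\le\tilde c_m\le c_m/(1-\kappa)$.

**Lemma 3.** *In every best response to any garbling $\sigma$, a seller of either type accepts in each branch exactly the fees below the cost of the effort he exerts there. His plan maximizes $\tilde U_x(\sigma)$ among the plans available to his type.*

*Proof.* A pure strategy consists of a plan $x$ and sets $A_j\subseteq\Phi$ of accepted fees. Its payoff is

$$(1-\kappa)U_x(\sigma)-\frac{\kappa}{|\Phi|}\sum_j\lambda_j\Bigl(\sum_{\varphi\in A_j}\varphi+\sum_{\varphi\notin A_j}c_{e_j}\Bigr).$$

For fixed $x$, the unique optimum is $A_j=\{\varphi:\varphi<c_{e_j}\}$, and its value is $(1-\kappa)\tilde U_x(\sigma)$. A mixed best response uses only optimal pure strategies. □

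The mechanism cannot reward the seller for a good declaration, because he would then lie. It can, however, use the declaration to pay the buyer.

# 4 THE PAYMENT SCHEME

We now embed a given strict contract in a menu, and then show that the conditions under which this works cannot be relaxed.

## 4.1 THE MENU

Let $K$ be a strict contract, let $x^*$ be its obedient plan, and put $u^*=U_{x^*}(I)$. Choose $\eta>0$ such that every other plan under $K$ has $U_x(I)\le u^*-2\eta$, and let $w=u^*-\eta$. Given $\xi>0$ and a finite set $\mathcal W\subset\mathbb R^S$, the menu contains the following options.

* **The contract** $K$.
* **The opt-out:** one branch with fixed payment $w$ and no report-dependent payment.
* **A bet** for each $W\in\mathcal W$: one branch in which the buyer is always asked, with report-dependent payment $W$ and fixed payment $w-\xi-V(W)$.

Against an honest buyer, obedience is best and the opt-out is second best:

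$$U_x(I)\le w-\min(\xi,\eta)\quad\text{for every plan }x\ne x^*\text{ under }K\text{ or a bet}. \tag{3}$$

The next lemma is the central step. It shows that all garblings that make the seller opt out distort the commitment type's ratings in a common direction.

**Lemma 4.** *In an identified setting, there are a finite set $\mathcal W$, a number $\xi\in(0,\eta/2)$ and a vector $y\in\mathbb R^S_{\ge0}$ such that every garbling $\sigma$ with $\max_xU_x(\sigma)\le w+\xi$ satisfies*

$$f_My-f_M\sigma y>\Delta .$$

*Proof.* The set of garblings

$$Z=\{\sigma: f_M\sigma=f_M,\ U_{x^*}(\sigma)\le u^*-\eta/2\}$$

is compact and does not contain $I$. Let $\sigma\in Z$. Since $\sigma$ is not undetectable, some point $(f_m\sigma,c_m)$ lies outside the closed convex set

$$\operatorname{conv}\{(f_k,c_k):1\le k\le M\}+\{(0,z):z\ge0\}.$$

Strict separation gives $W$ and $t\ge0$ with $f_m\sigma W-tc_m>\max_k(f_kW-tc_k)$. The inequality survives a small increase of $t$, so after rescaling we may take $t=1$. Thus

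$$d_W(\sigma):=\max_m\,(f_m\sigma W-c_m)-V(W)>0 .$$

Each $d_W$ is continuous. By compactness, there are a finite $\mathcal W$ and a $\xi\in(0,\eta/2)$ such that every $\sigma\in Z$ has $d_W(\sigma)>2\xi$ for some $W\in\mathcal W$.

For this menu, let $\Sigma=\{\sigma:\max_xU_x(\sigma)\le w+\xi\}$. Every $U_x$ is affine, so $\Sigma$ is compact and convex. Suppose that some $\sigma\in\Sigma$ has $f_M\sigma=f_M$. Then $\sigma\in Z$, because $w+\xi<u^*-\eta/2$. Some bet is therefore worth $w-\xi+d_W(\sigma)>w+\xi$, a contradiction.

Hence $f_M$ lies outside the compact convex set $\{f_M\sigma:\sigma\in\Sigma\}$. Separate the two strictly, scale the separating vector until the gap exceeds $\Delta$, and add a constant to make it non-negative. If $\Sigma$ is empty, take $y=0$. □

We complete the mechanism as follows. Each option is replaced, with probability $\kappa$, by a *blank* branch without payments or feedback. The menu is run with declarations, where $\Phi$ contains one fee from each interval $(c_m,c_{m+1})$. A declaration of the form $\{\varphi:\varphi<c_m\}$ then names the effort $q_m$. A seller is *marked* if he declares $q_M$ for the blank branch. In the opt-out's own branch, the buyer is asked if and only if the seller is marked.

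Let $\bar W$ be the largest entry of any report-dependent payment in the menu, and let $L=(\Delta+\gamma|S|)/\xi$. A buyer who announces $a$ in branch $j$ receives

$$\tau'_j(a)=\begin{cases}y(a)&\text{if the seller is marked,}\\ \tau_j(a)&\text{if he is unmarked, chose }K\text{ and declared its targets,}\\ L\bigl(\bar W-W_j(a)\bigr)&\text{otherwise.}\end{cases} \tag{4}$$

We call this mechanism $\mathcal M(K,\kappa)$. None of its payments depends on $\mu$ or $\kappa$.

## 4.2 FEASIBILITY ANALYSIS

We can now prove the main result. Write $\bar y=\max_sy(s)$.

**Theorem 5.** *Let the setting be identified and let $K$ be a strict contract. Suppose that*

$$0<\kappa\le\frac{\xi}{\xi+c_M}\qquad\text{and}\qquad0<\mu<\frac{\gamma}{\gamma+\bar y+\Delta}.$$

*Then $\mathcal M(K,\kappa)$ is fully truthful at $\mu$. In every equilibrium, the strategic seller chooses $K$ and obeys it. With probability $(1-\kappa)^2$, his transaction is carried out with exactly the efforts, feedback requests and payments of $K$.*

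*Proof.* Fix an equilibrium, let $\sigma$ be the buyer's garbling, and put

$$\ell=\sum_s\sum_{a\ne s}\sigma(s,a)\le|S| .$$

By Lemma 3, declared and actual efforts agree. In the blank branch the strategic seller exerts $q_1$, so exactly the commitment type is marked. Below, plans refer to the remaining branches.

The strategic seller's plans maximize $\tilde U_x(\sigma)$. The bound on $\kappa$ gives $U_x-\xi\le\tilde U_x\le U_x$. The best plan under the opt-out uses $q_1$ and has $\tilde U_x=w$.

Consider the buyer's deviation to honesty for every bias. She is asked only if there is no check and the branch is not blank. Conditional on this event, on the seller's type and on his plan, the deviation gains at least

$$G=\sum_j\lambda_j\rho_j\sum_s\sum_{a\ne s}f_{e_j}(s)\,\sigma(s,a)\bigl(\tau'_j(s)-\tau'_j(a)-\Delta\bigr). \tag{5}$$

In equilibrium, the expectation of $G$ is at most zero. There are four cases.

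1. *The strategic seller plays $x^*$.* By (1), $G\ge\gamma\ell$.

2. *The strategic seller plays another plan $x$ under $K$ or a bet.* He could have opted out, so $U_x(\sigma)\ge w$. By (3), $U_x(\sigma)-U_x(I)\ge\xi$. The third line of (4) applies, and therefore
$$G\ge L\bigl(U_x(\sigma)-U_x(I)\bigr)-\Delta\ge L\xi-\Delta=\gamma|S|\ge\gamma\ell .$$

3. *The strategic seller opts out.* The buyer is not asked, and $G=0$.

4. *The seller is the commitment type.* Whichever option he takes, the buyer is asked with some probability $\bar\rho\in(0,1]$ and is paid according to $y$. Hence
$$G\ge\bar\rho\,(f_My-f_M\sigma y-\Delta)\qquad\text{and}\qquad G\ge-(\bar y+\Delta)\ell .$$

Suppose that the strategic seller opts out with positive probability. Then $\tilde U_x(\sigma)\le w$, and so $U_x(\sigma)\le w+\xi$, for all plans $x$. By Lemma 4, $G>0$ in case 4. Since $G\ge0$ in the other cases and $\mu>0$, the deviation is profitable. This is a contradiction.

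So case 3 has probability zero, and

$$0\ge E[G]\ge\bigl((1-\mu)\gamma-\mu(\bar y+\Delta)\bigr)\ell .$$

The bracket is positive, so $\ell=0$ and $\sigma=I$. Finally, $\tilde U_{x^*}(I)\ge u^*-\xi>w$, whereas every other plan is worth at most $w$. The strategic seller therefore plays $x^*$. □

The proof uses only the *sign* of the commitment type's contribution when it rules out the opt-out. This is why no payment has to grow as $\mu$ tends to zero.

The theorem also covers Rahman's costly monitor. Suppose that the buyer, once asked, must spend $k$ to see her signal. An uninformed announcement is wrong with probability at least $1-\bar f$, where $\bar f=\max_{m,s}f_m(s)$. The bound (5), and with it the whole proof, then holds if $\Delta$ is replaced throughout by $\Delta+k/(1-\bar f)$.

We turn to necessity.

**Proposition 6.** *A mechanism is not fully truthful at $\mu$ if (a) $\mu\in\{0,1\}$, or (b) it never cancels the sale, or (c) the setting is not identified.*

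*Proof.* Let the buyer be unbiased. In each case, we take an equilibrium of a finite restricted game and show that it is an equilibrium of the full game.

*(a) and (b).* In the restricted game, the buyer ignores her signal. There is a single type of seller, who chooses his messages freely and always exerts $q_1$, or $q_M$ if $\mu=1$. In the full game, let every type of positive probability use his equilibrium message strategy, and let the strategic seller exert $q_1$.

Effort does not affect reports, so the strategic seller is best responding. In case (b), the commitment type pays $c_M$ whatever he says, so the same messages are optimal for him. Given delivery, the signal is independent of the mechanism's record, and the buyer cannot gain by using it. We thus have an equilibrium in which reports do not depend on signals.

*(c).* Let $\sigma\ne I$ be undetectable. As a Markov chain, $\sigma$ has the strictly positive stationary distribution $f_M$. Hence $S$ splits into closed irreducible classes, one of which contains at least two signals. The averages $\frac1n\sum_{i=1}^n\sigma^i$ converge to the garbling $\sigma^*$ that redraws the signal within its class, according to $f_M$ conditioned on that class.

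Undetectable garblings are closed under products, convex combinations and limits, so $\sigma^*$ is undetectable. For each $m$, fix a mixed effort $\omega^m$ with signal distribution $f_m\sigma^*$ and expected cost at most $c_m$.

In the restricted game, the buyer sees only the class of her signal. The strategic seller picks a *nominal* effort $m$. His real effort is drawn from $\omega^m$, and his later messages may not depend on the draw. The commitment type is unrestricted.

Take an equilibrium of this game. Given its class, the signal is independent of the type, the nominal effort and all messages, so the buyer cannot gain by using it. Any pure strategy of the strategic seller in the full game is matched by the restricted strategy that sends the same messages and uses the same efforts as nominal efforts. This produces the same distribution of classes, and hence of payments, at no greater cost. We therefore have an equilibrium of the full game. It is not truthful, since the buyer treats two signals alike. □

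**Corollary 7.** *A mechanism that is fully truthful at $\mu$ exists if and only if $0<\mu<1$ and the setting is identified. In that case, for every enforceable effort and every $\zeta>0$, there is such a mechanism in all of whose equilibria the strategic seller delivers with this effort with probability at least $1-\zeta$.*

*Proof.* Necessity is Proposition 6. For sufficiency, Lemma 2 gives a strict contract that targets the effort with probability at least $1-\zeta/2$. Multiplying its buyer payments by $N\ge1$ lets us replace $\gamma$ by $N\gamma$ and does not affect Lemma 4. For large $N$ and small $\kappa$, Theorem 5 applies. □

# 5 BINARY SIGNALS

We now return to the signal structure of Witkowski (2010). Let $S=\{l,h\}$ and $p_m=f_m(h)$, with $p_1<\dots<p_M$. In Theorem 5, the additional payments may be much larger than those of $K$. Here an explicit construction avoids this.

## 5.1 THREE OPTIONS

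The *three-option mechanism* is run with declarations, with a single fee $\varphi\in(c_{M-1},c_M)$ and without a blank branch. Its parameters are $\varepsilon,\kappa\in(0,1)$, $\rho\in(0,1]$, thresholds $\alpha,\alpha'$ and amounts $F,F',D,P>0$.

* **Contract.** With probability $1-\varepsilon$, the branch is *rated*: the buyer is asked with probability $\rho$, in which case the seller receives $F(\mathbf 1_{a=h}-\alpha)$. With probability $\varepsilon$, the branch is an *amnesty*: the buyer is asked and the seller receives nothing.
* **Opt-out.** The seller receives nothing. The buyer is asked if and only if he accepted the fee.
* **Bet.** The buyer is asked and the seller receives $F'(\mathbf 1_{a=h}-\alpha')$.

If the seller accepted the fee for the realized branch, the buyer receives $D$ for $h$ and nothing for $l$. Otherwise, she receives $P$ for $l$ and nothing for $h$.

Fix numbers with $p_1\le p^-<p^+\le p_M$. Call $q_m$ *poor* if $p_m\le p^-$, and write $g=(1-\varepsilon)\rho$. The conditions for the seller are

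$$\rho F(p_M-\alpha)>\tilde c_M,\qquad\rho F(p_m-\alpha)<c_m\ \text{ for all }m<M, \tag{6}$$

$$\alpha'>p^-,\qquad F'<c_m\ \text{ for all non-poor }m, \tag{7}$$

$$\rho F(p_m+\alpha'-p_1-\alpha)<c_m\ \text{ for all non-poor }m<M. \tag{8}$$

Those for the buyer are

$$g\,p^+(D-\Delta)>\varepsilon\,p^-(P+\Delta), \tag{9}$$

$$\varepsilon(1-p^-)(P-\Delta)>\Bigl(g+\frac{\mu}{1-\mu}\Bigr)(1-p^+)(D+\Delta). \tag{10}$$

They imply $D,P>\Delta$, and (10) only becomes easier to satisfy as $\mu$ decreases.

**Proposition 8.** *If $0<\mu<1$ and (6)–(10) hold, the three-option mechanism is fully truthful at $\mu$. In every equilibrium, the strategic seller takes the contract, exerts $q_M$ when rated and exerts $q_1$ in the amnesty.*

*Proof.* Fix an equilibrium. Let $z_h=\sigma(h,h)$ and $z_l=\sigma(l,h)$. Effort $q_m$ leads to the announcement $h$ with probability $\pi_m=p_mz_h+(1-p_m)z_l$.

By Lemma 3, the fee is accepted exactly when the effort is $q_M$. The strategic seller exerts $q_1$ in the amnesty and under the opt-out, which is worth zero to him. Under the bet he exerts a poor effort, because by (7) every other effort is worse than $q_1$.

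Conditional on there being no check, let $N_1$ be the probability that the buyer is asked and the effort is $q_M$. Let $N_0$ be the probability that she is asked and the effort is lower, and let $\bar p$ be the probability of $h$ given this event (with $\bar p=p_1$ if $N_0=0$). The commitment type ensures that $N_1>0$. Put

$$G_h=N_1p_M(D-\Delta)-N_0\,\bar p\,(P+\Delta),$$
$$G_l=N_0(1-\bar p)(P-\Delta)-N_1(1-p_M)(D+\Delta).$$

If $G_s>0$, honesty after signal $s$ is strictly optimal for every bias. Consider three statements:

(A) the strategic seller never opts out; (B) $z_l=0$; (C) $z_h=1$.

*(A) implies (B).* Poor efforts contribute at least $(1-\mu)\varepsilon$ to $N_0$, and $N_1\le(1-\mu)g+\mu$. By (10), $G_l>0$.

*(B) implies (C).* We have $\pi_m\le p_m$. By (7), the bet is worse than the opt-out. By (6), so is the contract with less than $q_M$ in the rated branch. Hence $N_0$ arises only from the amnesties of sellers who exert $q_M$ when rated. Thus $\bar p=p_1$ and $N_0\le(\varepsilon/g)N_1$, and (9) gives $G_h>0$.

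*(C) implies (A).* We have $\pi_M\ge p_M$, so by (6) the contract has positive value.

The three statements are therefore equivalent. Suppose that they are all false. Then no plan has positive value, and the bet with effort $q_1$ shows that $\pi_1\le\alpha'$. The difference

$$\pi_m-p_m=z_l-p_m(1-z_h+z_l)$$

is non-increasing in $m$, so $\pi_m\le p_m+\alpha'-p_1$. By (8), the rated branch is never played with a non-poor effort below $q_M$. Consequently $\bar p\le p^-$. If $N_0\le(\varepsilon/g)N_1$, then (9) gives $G_h>0$ and (C) holds. Otherwise, (10) gives $G_l>0$ and (B) holds. Both are contradictions.

So the buyer is honest, and the seller's behavior follows from (6) and (7). □

Witkowski (2010) leaves open how to work with bounds on the probabilities instead of their exact values. Proposition 8 allows this. Suppose that the designer knows only $\Delta$, a fee $\varphi\in(c_{M-1},c_M)$, and bounds $p_{M-1}\le p^-<p^+\le p_M$, $c_M\le\bar c$ and $\mu\le\bar\mu$. Take $\rho=1$, $\alpha=\alpha'=(p^-+p^+)/2$, $F'=\varphi$ and $F>\bar c/((1-\kappa)(p^+-\alpha))$. Then (6)–(8) hold. For large $D$ and $P$, conditions (9) and (10) confine $D/P$ to an interval. It is non-empty if

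$$\frac{\bar\mu}{1-\bar\mu}<(1-\varepsilon)(\Lambda-1),\qquad\text{where }\Lambda=\frac{p^+(1-p^-)}{p^-(1-p^+)}. \tag{11}$$

For example, let $p^+=0.9$, $p^-=0.2$ and $\varepsilon=0.05$. The payments $D=1.2\Delta$ and $P=7\Delta$ then work for every $\mu\in(0,0.1]$.

## 5.2 OPTIMAL COOPERATION

A mechanism *respects the caps* $(\bar F,\bar P)$ if, after every record, changing the announcement changes the seller's expected payment by at most $\bar F$ and the buyer's by at most $\bar P$. Define

$$b=\max_{m<M}\frac{c_M-c_m}{p_M-p_m},\qquad X=(\bar P-\Delta)\frac{1-p_1}{1-p_M},\qquad Y=(\bar P+\Delta)\frac{p_1}{p_M}.$$

We assume that the caps are large enough that

$$\bar F>b,\qquad\bar P>\Delta,\qquad(\bar P-\Delta)X>(\bar P+\Delta)Y. \tag{12}$$

Then $X>Y$, and we put

$$\beta=\frac{2\Delta}{X-Y},\qquad\lambda^*=\frac{\bar F}{\bar F+b\beta}.$$

The *cooperation rate* is the probability that a strategic seller delivers with effort $q_M$.

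**Theorem 9.** *Assume (12).*

*(a) Suppose that each of the two possible lies is worth $\Delta$ to the buyer with positive probability. For every $\mu<1$, every truthful equilibrium of every mechanism that respects the caps has a cooperation rate of at most $\lambda^*$.*

*(b) For every $\zeta>0$, there are a $\bar\mu>0$ and a three-option mechanism that respects the caps such that, for all $\mu\in(0,\bar\mu]$, all equilibria are truthful and have a cooperation rate of at least $\lambda^*-\zeta$.*

*Proof.* (a) Let $\lambda$ be the cooperation rate. Let $n$ be the probability, for a strategic seller, that he delivers with $q_M$ and the buyer is asked. He can replace $q_M$ by $q_m$ while sending the same messages. This saves $\lambda(c_M-c_m)$ and loses at most $n\bar F(p_M-p_m)$. Hence $n\ge\lambda b/\bar F$.

Let $\nu_m$ be the overall probability that the effort is $q_m$ and the buyer is asked. Let $D_m\in[-\bar P,\bar P]$ be the expected difference between her payments for $h$ and for $l$ given this event. Given the effort, her signal is independent of the record, so honesty requires

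$$\sum_m\nu_mp_m(D_m-\Delta)\ge0\qquad\text{and}\qquad\sum_m\nu_m(1-p_m)(-D_m-\Delta)\ge0 .$$

Divide the first inequality by $p_M$ and the second by $1-p_M$, and add them. The coefficient of $\nu_M$ is $-2\Delta$. For $m<M$, the coefficient of $\nu_m$ decreases in $D_m$ and is therefore at most

$$(\bar P-\Delta)\frac{1-p_m}{1-p_M}-(\bar P+\Delta)\frac{p_m}{p_M}\le X-Y .$$

It follows that

$$(1-\mu)(1-\lambda)\ge\sum_{m<M}\nu_m\ge\beta\nu_M\ge\beta(1-\mu)\lambda b/\bar F,$$

which gives $\lambda\le\lambda^*$.

(b) Take $p^-=p_1$, $p^+=p_M$, $F=\bar F$ and $P=\bar P$. Choose $\rho\le1$ slightly above $b/\bar F$ and $\beta'$ slightly above $\beta$, and define $\varepsilon$ by $\varepsilon/g=\beta'$. At $\mu=0$, conditions (9) and (10) read

$$\Delta+\beta'Y<D<\beta'X-\Delta .$$

This interval is non-empty because $\beta'>\beta$. The last inequality of (12) is equivalent to $\Delta+\beta Y<\bar P$, so we can choose $D\le\bar P$. By continuity, (10) holds up to some $\bar\mu>0$.

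Since $\rho F>b$, we can place $\rho F\alpha$ strictly between $\max_{m<M}(\rho Fp_m-c_m)$ and $\rho Fp_M-c_M$. Then (6)–(8) hold for small $\kappa$, for $\alpha'$ slightly above $p_1$, and for $F'<\min(c_2,\bar F)$. By Proposition 8, every equilibrium is truthful and has cooperation rate

$$(1-\kappa)(1-\varepsilon)=\frac{1-\kappa}{1+\beta'\rho}.$$

This can be made arbitrarily close to $\lambda^*$. □

## 5.3 A LONG-LIVED SELLER

Finally, we replace the monetary sanction by a reputational one. Let $M=2$. The seller has a fixed type and a discount factor $\delta\in(0,1)$. As long as he is admitted to the market, he sells to a new buyer in each period at a price $v>0$. As before, we take the purchase as given. Buyers have independent biases and know only the date and that the seller is still admitted.

In every period, we run the three-option mechanism with $\rho=1$ and $\alpha'=\alpha$, but without the payment $F$. Instead, after a report in the rated branch, the seller is permanently excluded with probability $\chi$ if the report is $l$, and is kept if it is $h$. In all other events, he is excluded with probability $\chi(1-\alpha)$. Let $\Lambda$ be as in (11), with $p^-=p_1$ and $p^+=p_2$.

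**Theorem 10.** *Suppose that $\delta v(p_2-p_1)>c_2(1-\delta p_1)$, and let $\bar\mu\in(0,1)$ satisfy $\bar\mu/(1-\bar\mu)<\Lambda-1$. For every $\zeta>0$, there are time-independent parameters such that the following holds for all $\mu\in(0,\bar\mu]$. An equilibrium exists. In every equilibrium and in every period before exclusion, the buyer is honest when asked, and the strategic seller delivers with $q_2$ with probability at least $1-\zeta$. His average discounted payoff is at least*

$$v-c_2-c_2\,\frac{1-p_2}{p_2-p_1}-\zeta .$$

The condition on $\delta$ says that exclusion after a single honest complaint would strictly deter cheating. Apart from $\zeta$, the payoff is the bound that Dellarocas (2005) derives for honest public feedback. It does not include the payments to the buyers.

*Proof.* By always opting out, the strategic seller secures

$$V_0=\frac{v}{1-\delta+\delta\chi(1-\alpha)} .$$

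Let $F_0=\delta\chi V_0$. At $\alpha=p_1$, this increases continuously in $\chi$, from zero to a value above $c_2/(p_2-p_1)$ at $\chi=1$. We can therefore choose $\chi<1$, then $\alpha$ slightly above $p_1$, and then $\kappa<\zeta/2$, such that $F_0(p_2-\alpha)>\tilde c_2$ and

$$(1-\delta)V_0=v-F_0(1-\alpha)\ge v-c_2\frac{1-p_1}{p_2-p_1}-\zeta .$$

The right-hand side is the claimed payoff. Choose $F'<c_2$ and an $\varepsilon<\zeta/2$ that satisfies (11). Then choose $D$ and $P$ that satisfy (9) and (10) at $\bar\mu$.

Fix an equilibrium. Buyers observe no history, so each type of seller faces a Markov decision problem whose only state is the date. Let $V_t\ge V_0$ be its value for the strategic seller. His incentives in period $t$ are those of the three-option mechanism with $F=\delta\chi V_{t+1}\ge F_0$, and (6)–(8) hold for every such $F$. The commitment type has a different stake. But the proof of Proposition 8 uses only that he exerts $q_2$, declares it, and is reviewed with positive probability, and all of this remains true.

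Proposition 8 thus determines play in period $t$, provided that the probability $\mu_t$ of the commitment type, given admission, lies in $(0,\bar\mu]$. Under that play, the strategic seller is excluded with probability

$$\chi(1-\alpha)-(1-\kappa)(1-\varepsilon)\chi(p_2-\alpha).$$

For the commitment type, the probability lies between this number and $\chi(1-\alpha)<1$. Hence $0<\mu_{t+1}\le\mu_t$, and the claim follows by induction on $t$.

For existence, let all buyers be honest and let each type use an optimal stationary policy. By (6) and (7), the strategic seller behaves as in Proposition 8. Then $\mu_t\in(0,\bar\mu]$ as above, and (9) and (10) give $G_h,G_l>0$ in every period. □

# 6 CONCLUSION

We have characterized when a sanctioning mechanism without ground truth can be truthful in all of its equilibria. In an identified setting, rare commitment types and rare cancellations are both necessary, and together they are sufficient. They allow any strict contract to be implemented in every equilibrium at almost no additional expected cost.

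Several restrictions remain. Our guarantees concern exact Nash equilibria, and the seller's incentive to declare his effort correctly is only of order $\kappa$. We have not treated risk aversion, collusion between buyer and seller, or further types of seller whose declarations do not follow their payoffs. In the repeated market, we have taken the decision to buy as given and have published only the seller's admission status. It remains open whether all equilibria can stay truthful when the full rating history is public, so that later buyers can condition their reports on it.
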